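# Exact integrality gaps for packing and uncapacitated covering with totally balanced matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a totally balanced matrix, such as the incidence matrix of neighborhood subtrees versus points of a tree. Let $v\ge0$, and let $a$ be an integer vector with entries between $0$ and $M$. It is shown that the worst integrality gap of the covering problem $\min\{vz\mid Az\ge a,\ z\ge0\}$ is exactly $2M/(M+1)$. That of the packing problem $\max\{vz\mid Az\le a,\ z\ge 0\}$, with or without integer upper bounds on the variables, is exactly $(1+1/M)^{M-1}$. For unrestricted $M$ the gaps are $2$ and $e$, and randomized polynomial algorithms achieve these ratios in expectation. The lower bounds come from location problems on trees. When the covering problem has integer upper bounds on the variables, all at least $B$, its gap is shown only to lie between $2$ and $2+O(B^{-1/2})$.

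## 1. Introduction

Tamir [17] proved that the intersection matrix of two families of neighborhood subtrees of a tree has no square submatrix of order at least three with distinct columns and exactly two 1's in each row and column. A $(0,1)$-matrix with this property is now called *totally balanced*. Tamir's theorem was motivated by the following location model.

Let $T$ be a tree with positive edge lengths, regarded as a continuum of points with the path distance $d$. A *neighborhood subtree* is a set $T_i=\{x\in T\mid d(x,x_i)\le r_i\}$. Given a family $S=\{T_1,\dots,T_m\}$ of such sets and a set $\Sigma=\{y_1,\dots,y_n\}$ of supply points, let $A=A(S,\Sigma)$ have a 1 in position $(i,j)$ if $y_j\in T_i$, and a 0 otherwise. Each $T_i$ has to contain $a_i$ centers. A center at $y_j$ costs $v_j\ge0$, and $y_j$ has room for $b_j$ of them. The problem is

$$\min\{vz\mid Az\ge a,\ 0\le z\le b,\ z\text{ integer}\}.\tag{1}$$

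Here $a$ and $b$ have nonnegative integer entries, and $b_j=\infty$ is allowed. We call (1) *uncapacitated* if every $b_j$ is infinite. If the centers are profitable, but $T_i$ tolerates only $a_i$ of them, we obtain instead the packing problem

$$\max\{vz\mid Az\le a,\ 0\le z\le b,\ z\text{ integer}\}.\tag{2}$$

We consider both problems for arbitrary totally balanced $A$, and only instances with a finite optimum. The *relaxation* of either problem is the linear program obtained by dropping integrality.

From results of Berge [5] and of Fulkerson, Hoffman and Oppenheim [11], Tamir deduced that the relaxation of (1) has an integer optimal solution if all costs are equal, and also if all demands are 1. He then showed that this can fail when costs and demands both vary.

*Example* 1 ([17, Example 3]). A star with three leaves gives the constraints

$$z_1+z_4\ge1,\qquad z_2+z_4\ge1,\qquad z_3+z_4\ge1,\qquad z_1+z_2+z_3+z_4\ge2 .$$

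With $v=(1,1,1,2)$, the vector $(\frac12,\frac12,\frac12,\frac12)$ costs $5/2$ and the integer optimum is $3$. No other choice of costs makes the ratio of these two quantities exceed $6/5$. Indeed, the five sets

$$\{1,4\},\quad\{2,4\},\quad\{3,4\},\quad\{1,2,3\},\quad\{1,2,3\}$$

are feasible, and each supply point lies in three of them.

In this paper we ask how large the failure in Example 1 can become. The *gap* of a class of instances is the least constant $\rho$ such that, in every instance, the integer optimum and the relaxed optimum are within a factor $\rho$ of each other. We obtain the following exact values. They are the same for the matrices $A(S,\Sigma)$ as for all totally balanced matrices.

| | all $a_i\le M$ | $a$ unrestricted |
|---|---|---|
| problem (1), uncapacitated | $2M/(M+1)$ | $2$ |
| problem (2), arbitrary $b$ | $(1+1/M)^{M-1}$ | $e$ |

At $M=1$ both gaps equal 1, which is the integrality theorem of [5], [11] for these matrices; see also [12].

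Both lines of the table follow from a single result. Suppose that a row with $t$ 1's has to be covered $\varphi(t)$ times, where $\varphi$ starts at zero and grows in steps of 0 or 1. Then the worst possible cost of a cover is given by a ratio of two numbers of lattice paths above $\varphi$. The five sets of Example 1 correspond to five such paths. The upper bound is proved in §2 and the matching trees are built in §3. The gaps are computed in §4, and algorithms are given in §5. For (1) with finite capacities, all at least $B$, we prove that the gap is between $2$ and $2+O(B^{-1/2})$, but we do not determine it.

The closest earlier results concern set systems with few small sets. They apply here because a totally balanced matrix with $n$ columns has at most $n$ distinct rows with any given number of 1's [1]. For such systems Bansal and Pruhs [3], building on [18] and [8], give a constant factor approximation for weighted multiple covering. Ene, Har-Peled and Raichel [9] do the same for packing. Their constants are unspecified, and we know of no earlier lower bound for (1) beyond $6/5$. A different extension of totally balanced covering, partial cover, is studied by Mestre [15].

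## 2. Lattice paths and rounding

We identify a row with the set of columns in which it has a 1. We write $[j]=\{1,\dots,j\}$, $C+j=C\cup\{j\}$ and $z(C)=\sum_{j\in C}z_j$.

By its definition, total balancedness is preserved by passing to a submatrix, repeating a column, adding a zero column, and adding a row with a single 1. We also use the following theorem of Brouwer and Kolen [6]; see also [2], [12]. *Every totally balanced matrix has a nest column, that is, a column such that the rows containing it are totally ordered by inclusion.*

The first lemma is a form of the known structure of maximal totally balanced matrices [1], [13]. The same families are used in statistics, under the name of regular vines, to construct joint distributions [4]. We include the short proof.

**LEMMA 1.** *The columns of a totally balanced matrix can be numbered $1,\dots,n$ so that there are chains*

$$\emptyset=D_{j,0}\subset D_{j,1}\subset\dots\subset D_{j,j-1}=[j-1],\qquad |D_{j,s}|=s,\qquad j=1,\dots,n,$$

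*with the following property. Put $\mathcal F_0=\{\emptyset\}$ and $\mathcal F_j=\mathcal F_{j-1}\cup\{D_{j,s}+j\mid 0\le s<j\}$. Then each $D_{j,s}$ belongs to $\mathcal F_{j-1}$, and each row belongs to $\mathcal F_n$.*

*Proof.* Consider any families built in this way, with $D_{j,s}\in\mathcal F_{j-1}$. We first show, by induction on $j$, that two members $C\subseteq C'$ of $\mathcal F_j$ are joined by a chain in $\mathcal F_j$ which grows one element at a time. If $j\notin C'$, both sets are in $\mathcal F_{j-1}$. If $j\in C$, both lie on the chain of sets $D_{j,s}+j$. Otherwise we join $C$ to $C'\setminus\{j\}$ in $\mathcal F_{j-1}$ and then add $j$.

Now use induction on $n$, the case $n=0$ being trivial. Give the number $n$ to a nest column, and apply the lemma to the other columns. For the rows $R$ containing $n$, the sets $R\setminus\{n\}$ are nested members of $\mathcal F_{n-1}$. By the first paragraph they extend to a chain in $\mathcal F_{n-1}$ from $\emptyset$ to $[n-1]$ with one set of each size. Take these sets as the $D_{n,s}$. ∎

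A *boundary* is a function $\varphi$ on the nonnegative integers with $\varphi(0)=0$ and $\varphi(t)-\varphi(t-1)\in\{0,1\}$. Let $P_n(\varphi)$ be the set of *paths* $h=(h_0,\dots,h_n)$ such that

$$h_0=0,\qquad h_n=\varphi(n),\qquad h_t-h_{t-1}\in\{0,1\},\qquad h_t\ge\varphi(t)\qquad(1\le t\le n).$$

Step $t$ of a path or boundary is a *rise* if the increment is 1, and is *level* otherwise. Let $p_n(\varphi)$ be the fraction of the paths in $P_n(\varphi)$ which begin with a rise.

The next operation is the toggle of Cameron and Fon-Der-Flaass [7], written for paths.

**LEMMA 2.** *For $0<t<n$, replacing $h_t$ by $\max\{\varphi(t),\,h_{t-1}+h_{t+1}-h_t\}$ permutes $P_n(\varphi)$.*

*Proof.* If steps $t$ and $t+1$ are of the same kind, nothing changes. Otherwise $h_{t+1}=h_{t-1}+1$. If $h_{t-1}\ge\varphi(t)$, then $h_t$ may take either of the values $h_{t-1}$ and $h_{t-1}+1$, and the operation exchanges them. If $h_{t-1}<\varphi(t)$, then $h_t=\varphi(t)=h_{t+1}$, and again nothing changes. Thus the operation is an involution. ∎

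We can now prove the rounding theorem.

**THEOREM 1.** *Let $A$ be totally balanced with $n$ columns, and let $\varphi$ be a boundary. There is a random set $X$ of columns which contains each column with probability exactly $p_n(\varphi)$, and which always satisfies $|X\cap R|\ge\varphi(|R|)$ for every row $R$.*

*Proof.* Take the chains of Lemma 1, and choose $h\in P_n(\varphi)$ uniformly at random. We define an integer function $N$ on $\mathcal F_n$, one set at a time. Begin with $N([j])=h_j$ for $0\le j\le n$. Then, for $j=2,\dots,n$, and for each $j$ in the order $s=j-2,\dots,0$, put

$$N(D+j)=\max\{\varphi(s+1),\ N(D)+N(D'+j)-N(D')\},\tag{3}$$

where $D=D_{j,s}$ and $D'=D_{j,s+1}$. The values on the right are already defined, since $D,D'\in\mathcal F_{j-1}$ and $D_{j,j-1}+j=[j]$. Clearly $N(C)\ge\varphi(|C|)$ for all $C\in\mathcal F_n$.

Call a chain $C_0\subset\dots\subset C_n$ with $|C_t|=t$ *complete*. We claim that at every stage, for every complete chain on which $N$ has been defined, the sequence $(N(C_0),\dots,N(C_n))$ is uniformly distributed on $P_n(\varphi)$. Initially there is only one such chain, and the sequence is $h$.

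Consider the stage at which $N(D+j)$ is defined, and a complete chain through $D+j$ whose other members were treated earlier. Among the earlier sets containing $j$, none has fewer than $s+2$ elements, and only $D'+j$ has exactly $s+2$. Hence the predecessor of $D+j$ in the chain is $D$, and its successor is $D'+j$. Replacing $D+j$ by $D'$ gives a complete chain of earlier sets, whose sequence is uniform. By (3), the sequence of the new chain is obtained from that one by the operation of Lemma 2 with $t=s+1$. It is therefore uniform too, and the claim follows.

Each singleton $\{j\}$ lies on the complete chain

$$\emptyset,\ D_{j,0}+j,\ \dots,\ D_{j,j-1}+j,\ [j+1],\ \dots,\ [n].$$

So $N(\{j\})$ is 0 or 1, and it is 1 with probability $p_n(\varphi)$. Define $X=\{j\mid N(\{j\})=1\}$.

By (3), the difference $N(D_{j,s}+j)-N(D_{j,s})$ is nonincreasing in $s$. At $s=0$ it equals $N(\{j\})$. Thus

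$$N(D_{j,s}+j)\le N(D_{j,s})+N(\{j\}),$$

and induction on $j$ gives $N(C)\le|X\cap C|$ for all $C\in\mathcal F_j$. Every row $R$ belongs to $\mathcal F_n$, so $|X\cap R|\ge N(R)\ge\varphi(|R|)$. ∎

For the matrix of Example 1, take $\varphi(t)=\lfloor t/2\rfloor$ and order the columns $4,1,2,3$, with initial segments as the chains. There are five paths, and the construction produces the five sets listed there.

## 3. Extremal families of neighborhood subtrees

The probability in Theorem 1 does not depend on the matrix. We now show that it cannot be improved, even for the matrices $A(S,\Sigma)$ and even if a supply point may be used more than once.

Let a tree with a finite set of supply points be given. A sequence $\sigma=(y_1,\dots,y_t)$ of distinct supply points is *visible* if some point $q$ of the tree satisfies

$$d(q,y_1)<\dots<d(q,y_t)$$

and is strictly farther from every other supply point. We call $q$ a *witness*. The empty sequence is visible. The members of a nonempty visible sequence are exactly the supply points of some neighborhood subtree centered at a witness.

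**LEMMA 3.** *Let $\sigma$ be visible. The tree can be extended by one edge, ending in a new supply point $y$, so that all visible sequences remain visible, and $(\sigma',y)$ is visible for every initial segment $\sigma'$ of $\sigma$, including the empty one and $\sigma$ itself.*

*Proof.* At a witness $q$ of $\sigma$, attach an edge whose length $\ell$ exceeds the diameter of the tree, and let $y$ be its free end. Every old point is farther from $y$ than from any old supply point, so all old witnesses remain valid.

Consider the point of the new edge at distance $\tau$ from $q$. Its distance to an old supply point $y'$ is $d(q,y')+\tau$, and its distance to $y$ is $(\ell-2\tau)+\tau$. It therefore ranks the old supply points as $q$ does, and it ranks $y$ as if $y$ were at distance $\ell-2\tau$ from $q$. This number ranges over $[-\ell,\ell]$, an interval which contains all the numbers $d(q,y')$ in its interior. So $y$ can be ranked first, or immediately after any member of $\sigma$. ∎

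Fix a boundary $\varphi$ and an integer $L\ge1$, and put $K=\varphi(L)$. For $0\le t\le L$ and an integer $c$, let $w_t(c)$ be the number of sequences $(h_t,\dots,h_L)$ with $h_t=c$, $h_L=K$, increments 0 or 1, and $h_u\ge\varphi(u)$ throughout. This number is positive exactly when $\varphi(t)\le c\le K$, as the sequence $h_u=\max\{c,\varphi(u)\}$ shows. For such $c$ and $t<L$ we have $w_t(c)=w_{t+1}(c)+w_{t+1}(c+1)$.

For integers $c\ge\varphi(t)$ define

$$G_t(c)=\begin{cases}w_{t+1}(c+1)/w_t(c)&\text{if }c<K,\\ 0&\text{if }c\ge K,\end{cases}$$

and extend $G_t$ to the real interval $[\varphi(t),\infty)$ by linear interpolation. Then $0\le G_t\le1$, $G_L=0$ and $G_0(0)=p_L(\varphi)$.

**LEMMA 4.** *Each $G_t$ is convex and nonincreasing. For $t<L$ and every integer $c\ge\varphi(t)$,*

$$G_t(c)=\min\{x\in\mathbb R\mid c+x\ge\varphi(t+1),\ x\ge G_{t+1}(c+x)\}.\tag{4}$$

*Proof.* We use downward induction on $t$. Suppose that $G_{t+1}$ is convex and nonincreasing. If $c\ge K$, both sides of (4) are 0. If $c<\varphi(t+1)$, then $c=\varphi(t+1)-1$ and both sides are 1.

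In the remaining case $\varphi(t+1)\le c<K$, and hence $t+1<L$. Put $\alpha=w_{t+1}(c)$ and $\beta=w_{t+1}(c+1)$. For $x=G_t(c)=\beta/(\alpha+\beta)$ we get

$$G_{t+1}(c+x)=\frac{\alpha G_{t+1}(c)+\beta G_{t+1}(c+1)}{\alpha+\beta}=\frac{w_{t+2}(c+1)+w_{t+2}(c+2)}{\alpha+\beta}=x .$$

Since $x-G_{t+1}(c+x)$ is strictly increasing in $x$, this proves (4).

The real pairs $(c,x)$ satisfying the two inequalities in (4) form a convex set, and this set is closed under increasing $c$. So the right side of (4) is a convex nonincreasing function of real $c$. Interpolating its values at the integers preserves both properties. ∎

**THEOREM 2.** *Let $\varphi$ be a boundary, $L\ge1$ and $\varepsilon>0$. There are a tree, a supply set $\Sigma$, a finite family $S$ of neighborhood subtrees, and costs $v\ge0$ with sum 1, such that:*

(i) *every row of $A(S,\Sigma)$ has at most $L$ elements, and every singleton is a row;*

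(ii) *$vz\ge p_L(\varphi)-\varepsilon$ for every integer $z\ge0$ which satisfies $z(R)\ge\varphi(|R|)$ for all rows $R$.*

*Proof.* Call an integer vector $z\ge0$ on the supply points *admissible* if $z(\sigma)\ge\varphi(t)$ for every visible sequence $\sigma$ of length $t\le L$. We prove the following claim by downward induction on $t=L,\dots,0$.

*Given a visible sequence $\sigma$ of length $t$ in any tree, and $\varepsilon>0$, finitely many applications of Lemma 3 yield a tree and a probability vector $\mu$ on its supply points such that:*

(a) *if $\mu_y>0$, then $(\sigma',y)$ is visible for every initial segment $\sigma'$ of $\sigma$;*

(b) *every admissible $z$ satisfies $\mu z\ge G_t(z(\sigma))-\varepsilon$.*

Both properties survive further applications of Lemma 3, because visible sequences remain visible.

For $t=L$, apply Lemma 3 once and concentrate $\mu$ on the new point. Property (b) holds since $G_L=0$.

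Let $t<L$, and choose an integer $Q\ge2/\varepsilon$. We construct probability vectors $\mu^1,\dots,\mu^Q$, each satisfying (a). Apply Lemma 3 to $\sigma$ and concentrate $\mu^1$ on the new point. Given $\mu^i$, take the points $y$ of its support in turn. The sequence $(\sigma,y)$ is visible, so the induction hypothesis applies to it, with error $\varepsilon/2$, and gives a vector $\nu^y$. Put

$$\mu^{i+1}=\sum_y\mu^i_y\,\nu^y .$$

Every initial segment of $\sigma$ is an initial segment of $(\sigma,y)$, so $\mu^{i+1}$ satisfies (a). Finally, let $\mu$ be the average of $\mu^1,\dots,\mu^Q$.

Let $z$ be admissible, and write $c=z(\sigma)$, $x_i=\mu^iz$ and $x=\mu z$. By (a), $c+z_y\ge\varphi(t+1)$ whenever $\mu_y>0$. Hence $c+x_i$ and $c+x$ lie in the domain of $G_{t+1}$. By the induction hypothesis and convexity,

$$x_{i+1}\ge\sum_y\mu^i_y\,G_{t+1}(c+z_y)-\frac\varepsilon2\ge G_{t+1}(c+x_i)-\frac\varepsilon2 .$$

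Sum this over $i<Q$. Using $x_1\ge0$, $G_{t+1}\le1$ and convexity again, we obtain

$$x\ge\frac1Q\sum_{i=1}^QG_{t+1}(c+x_i)-\frac1Q-\frac\varepsilon2\ge G_{t+1}(c+x)-\varepsilon .$$

As $G_{t+1}$ is nonincreasing, $x+\varepsilon$ satisfies both inequalities in (4). Since $c$ is an integer, (4) gives $x+\varepsilon\ge G_t(c)$. This proves the claim.

Apply the claim with $t=0$ to a tree without supply points, and put $v=\mu$. Let $S$ contain one neighborhood subtree for each nonempty visible sequence of length at most $L$. Each supply point is a witness for itself, so (i) holds, and (ii) is property (b). ∎

Theorems 1 and 2 together give an exact result for every boundary.

**COROLLARY 1.** *Let $\varphi$ be a boundary and $p=\sup_np_n(\varphi)$. Every totally balanced matrix with nonnegative column costs has a set $X$ of columns which costs at most $p$ times the total and satisfies $|X\cap R|\ge\varphi(|R|)$ for all rows $R$. No smaller constant has this property, even for the matrices $A(S,\Sigma)$.*

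## 4. The covering and packing models

Suppose that the rises of $\varphi$ up to $n$ are the steps $u_1<\dots<u_r$. Listing the rises of a path identifies $P_n(\varphi)$ with the set of integer sequences $1\le t_1<\dots<t_r$ satisfying $t_i\le u_i$. When the $u_i$ are equally spaced, these sequences are counted by a classical formula; see [16].

**LEMMA 5.** *Fix $k\ge1$. For $s\ge1$ and $r\ge 0$, the number of integer sequences $1\le t_1<\dots<t_r$ with $t_i\le s+(i-1)k$ is*

$$W(s,r)=\frac{s}{s+rk}\binom{s+rk}{r}.$$

*For $r\ge1$, the fraction of them with $t_1=1$ is*

$$\frac{r(s+k-1)}{s(s+rk-1)}.\tag{5}$$

*Proof.* Separating the cases $t_1>1$ and $t_1=1$ gives $W(s,r)=W(s-1,r)+W(s+k-1,r-1)$, with $W(s,0)=1$, and $W(0,r)=0$ for $r\ge1$. The formula satisfies the same recursion. The fraction is $W(s+k-1,r-1)/W(s,r)$, which simplifies to (5). ∎

For example, $\varphi(t)=\lfloor t/2\rfloor$ gives $p=3/4$ in Corollary 1. So three quarters of the total cost always suffice to select half of every row, rounded down, and no smaller fraction does.

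For integers $M,k\ge1$ define

$$\gamma(M,k)=\frac{M(2k-1)}{(M+1)k-1},\qquad \delta(M,k)=\prod_{i=1}^{M-1}\frac{(M+1)k-i}{Mk-i+1}.$$

Cross-multiplication, factor by factor in the case of $\delta$, shows that

$$1\le\gamma(M,k)\le\frac{2M}{M+1},\qquad 1\le\delta(M,k)\le\Big(1+\frac1M\Big)^{M-1}.\tag{6}$$

In both cases the upper bound is the limit as $k\to\infty$.

**THEOREM 3.** *Consider uncapacitated instances of* (1) *with $A$ totally balanced and all $a_i\le M$.*

(i) *If $z$ is feasible for the relaxation and $kz$ is integer, there is a random feasible integer vector $Z\le kz$ with $\mathbb EZ=\gamma(M,k)z$.*

(ii) *For every $\varepsilon>0$ there is such an instance on a tree in which $z=(1/k,\dots,1/k)$ is feasible for the relaxation, $vz>0$, and the integer optimum is at least $(\gamma(M,k)-\varepsilon)vz$.*

*Consequently the gap is $2M/(M+1)$, both for totally balanced matrices and for the matrices $A(S,\Sigma)$. With no bound on the $a_i$ it is $2$.*

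*Proof.* Let $\varphi(t)=\min\{M,\lfloor t/k\rfloor\}$. Its rises are $k,2k,\dots,Mk$. By (5) with $s=k$ and $r=M$,

$$p_L(\varphi)=\gamma(M,k)/k\qquad\text{for all }L\ge Mk .$$

For (i), replace column $j$ by $kz_j$ copies, and add zero columns if necessary to have at least $Mk$ columns. Apply Theorem 1, and let $Z_j$ be the number of copies of $j$ in $X$. Row $i$ of the new matrix has at least $ka_i$ elements, so $(AZ)_i\ge\varphi(ka_i)=a_i$. Also $\mathbb EZ_j=kz_j\cdot\gamma(M,k)/k$.

For (ii), apply Theorem 2 with $L=Mk$ and error $\varepsilon/k$, and give row $R$ the demand $\varphi(|R|)$. The vector $(1/k,\dots,1/k)$ is feasible and costs $1/k$.

The relaxation always has a rational optimal solution. The value of the gap now follows from (i), (ii) and (6) by letting $k\to\infty$. ∎

In (2) the capacities cause no difficulty. A zero column contributes equally to both optima and may be removed. For any other column, $z_j\le M$ is implied when all $a_i\le M$. We may therefore replace $b_j$ by $\min\{b_j,M\}$ and write the bound as a row with a single 1. The matrix remains totally balanced, so it suffices to treat $b=\infty$.

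**THEOREM 4.** *Consider instances of* (2) *with $A$ totally balanced and all $a_i\le M$.*

(i) *If $b=\infty$, $z$ is feasible for the relaxation and $kz$ is integer, there is a random feasible integer vector $Z$ with $\mathbb EZ=z/\delta(M,k)$.*

(ii) *For every $\varepsilon>0$ there is such an instance on a tree in which $z=(1/k,\dots,1/k)$ is feasible for the relaxation, $vz>0$, and the integer optimum is at most $(1/\delta(M,k)+\varepsilon)vz$.*

*Consequently the gap is $(1+1/M)^{M-1}$, with or without capacities, both for totally balanced matrices and for the matrices $A(S,\Sigma)$. With no bound on the $a_i$ it is $e$.*

*Proof.* We apply Theorems 1 and 2 to the columns which are left out. Let $\psi(t)=t-\lceil t/k\rceil$ for $t\le Mk$, and let $\psi$ be constant from $Mk$ on.

A path in $P_{Mk}(\psi)$ is determined by its $M$ level steps $t_1<\dots<t_M\le Mk$, subject only to $t_i>(i-1)k$. The reflection $t\mapsto Mk+1-t$ turns these into the $W(k,M)$ sequences $1\le t'_1<\dots<t'_M$ with $t'_i\le ik$. The first step is level exactly when $t'_M=Mk$, and this leaves $W(k,M-1)$ possibilities. By Lemma 5,

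$$W(k,M)=\frac{k}{M!}\prod_{i=1}^{M-1}\big((M+1)k-i\big),\qquad W(k,M-1)=\frac1{M!}\prod_{i=1}^{M-1}(Mk-i+1).$$

Therefore

$$1-p_L(\psi)=\frac1{k\,\delta(M,k)}\qquad\text{for all }L\ge Mk .$$

For (i), make $kz_j$ copies of column $j$, add zero columns as before, and apply Theorem 1 with $\psi$. Let $Z_j$ count the copies of $j$ outside $X$. Row $i$ has $t\le ka_i\le Mk$ elements, so $(AZ)_i\le t-\psi(t)=\lceil t/k\rceil\le a_i$. The expectation is as stated.

For (ii), apply Theorem 2 with $\psi$, $L=Mk$ and error $\varepsilon/k$, and give row $R$ the right-hand side $\lceil|R|/k\rceil$. The vector $(1/k,\dots,1/k)$ is feasible and has value $1/k$. Singletons are rows, so every feasible integer $Z$ is a 0–1 vector. Its complement has at least $\psi(|R|)$ elements in each row $R$. Hence $vZ\le1-p_L(\psi)+\varepsilon/k$.

The value of the gap follows from (6) as before, and $(1+1/M)^{M-1}$ increases to $e$. ∎

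We return to (1) with finite capacities. The instances of Theorem 3(ii) remain valid for any capacities $b_j\ge1$, so the lower bounds persist. The rounding, however, may select too many copies of one column. This cannot happen if each column has only one copy.

**COROLLARY 2.** *In* (1), *let $A$ be totally balanced, all $a_i\le M$, and $b$ arbitrary. If $z$ is feasible for the relaxation and $2z$ is integer, then the integer optimum is at most $\frac{3M}{2M+1}vz$.*

*Proof.* Apply Theorem 3(i) with $k=2$ to $z-\lfloor z\rfloor$ and to the demands not met by $\lfloor z\rfloor$. Then $\lfloor z\rfloor+Z\le\lceil z\rceil\le b$, and the expected cost is at most $\gamma(M,2)vz$. ∎

For $M=2$ the factor is $6/5$. Thus Tamir's example is the worst possible among half-integer solutions with demands at most two.

For general solutions we first reduce the denominator one binary digit at a time, as in [14].

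**THEOREM 5.** *For the instances of* (1) *with $A$ totally balanced, $a$ unrestricted and all $b_j\ge B\ge1$, the gap is at least $2$ and at most $2+O(B^{-1/2})$, with an absolute implied constant.*

*Proof.* Only the upper bound remains. Put

$$\lambda=\lfloor\log_2B\rfloor,\qquad \eta=\sum_{i>\lambda}2^{-i/2}<(2+\sqrt2)B^{-1/2},$$

and let $z$ be optimal for the relaxation. If $(1+\eta)z_j\ge1$, fix $Z_j=\lceil z_j\rceil$, which is at most $2(1+\eta)z_j$. Delete these columns, subtract their contribution from the demands, and delete the rows which are satisfied. On the remaining columns, $y=(1+\eta)z$ has entries in $[0,1]$ and exceeds every remaining demand by at least $\eta$. Round $y$ up to multiples of $2^{-I}$, where $I>\lambda$. The cost of this tends to zero as $I\to\infty$.

For $i=I,I-1,\dots,\lambda+1$ do the following. Let $Y$ be the set of columns for which $2^iy_j$ is odd, and let $s=\lceil2^{i/2}\rceil$. Let $\varphi$ be the boundary with rises $s,s+2,s+4,\dots$. Then $2\varphi(t)\ge t-(s-1)$, and (5) with $k=2$ gives $p_L(\varphi)\le(s+1)/(2s)$ for every $L$. Apply Theorem 1 to the columns in $Y$. Increase $y_j$ by $2^{-i}$ for $j\in X$, and decrease it by $2^{-i}$ for $j\in Y\setminus X$.

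After this step the entries are multiples of $2^{-(i-1)}$ in $[0,1]$. Each row sum has decreased by at most $(s-1)2^{-i}\le2^{-i/2}$. For $j\in Y$, the conditional expected increase of $y_j$ is at most $2^{-i}/s\le2^{-i/2}y_j$.

At the end, $y$ meets all remaining demands, $2^\lambda y$ is integer, and the expected cost has grown by a factor of at most $e^\eta$. Apply Theorem 3(i) with $k=2^\lambda$. It gives $Z_j\le ky_j\le B$ and at most doubles the expected cost. Letting $I\to\infty$, we find that the gap is at most $2(1+\eta)e^\eta=2+O(B^{-1/2})$. ∎

We do not know whether finite capacities can raise the gap of (1) above $2$.

## 5. Finding the integer solutions

The construction in Theorem 1 takes polynomial time. A nest column is found by testing each column, and the proof of Lemma 1 then produces the chains. A uniform path is generated step by step from the numbers $w_t(c)$, assuming that we can draw a uniform integer from a given range. Formula (3) is evaluated $O(n^2)$ times. It remains to keep the number of copies in Theorems 3 and 4 polynomial.

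**THEOREM 6.** *Let $A$ be totally balanced with $n$ columns, let $v$ be rational, and let all $a_i\le M$. Put $M'=\min\{M,n\}$, let $0<\varepsilon\le\frac12$, and let $\mathrm{LP}$ denote the relaxed optimum. There are randomized algorithms, polynomial in the input length and $1/\varepsilon$, which return*

(i) *a feasible solution of uncapacitated* (1) *with expected cost at most $(1+3\varepsilon)\frac{2M'}{M'+1}\,\mathrm{LP}$;*

(ii) *a feasible solution of* (2) *with expected value at least $(1-\varepsilon)(1+1/M')^{1-M'}\,\mathrm{LP}$.*

*In particular, expected cost at most $2\,\mathrm{LP}$ in* (i), *and expected value at least $\mathrm{LP}/e$ in* (ii), *are attained in polynomial time.*

*Proof.* For (2), first eliminate the capacities as in §4. In either problem, compute an optimal solution $z$ of the relaxation, keep $\lfloor z\rfloor$, and put $f=z-\lfloor z\rfloor$.

(i) The demands not met by $\lfloor z\rfloor$ are met by $f$, so they are at most $M'$. Let $k=\lceil n/\varepsilon^2\rceil$. Put $f'_j=0$ if $f_j<\varepsilon/n$, and otherwise let $f'_j$ be $f_j/(1-\varepsilon)$ rounded up to a multiple of $1/k$. The discarded entries contribute less than $\varepsilon$ to any row, so $f'$ meets every positive integer demand met by $f$. Moreover,

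$$f'\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)f\le(1+3\varepsilon)f .$$

Apply Theorem 3(i) to $f'$. This uses $O(nk)$ columns, and the bound follows from (6).

(ii) Replace $a_i$ by $\min\{n,\ a_i-(A\lfloor z\rfloor)_i\}$. These numbers are at most $M'$, and $f$ is feasible for them. Let $k=\lceil n/\varepsilon\rceil$, and round $f$ down to multiples of $1/k$. If $f_j>0$, the $j$th unit vector is feasible for the original problem, so $v_j\le\mathrm{LP}$. The rounding therefore loses at most $(n/k)\mathrm{LP}\le\varepsilon\,\mathrm{LP}$. Now apply Theorem 4(i), again with $O(nk)$ columns, and use (6).

For the last assertion take $\varepsilon=1/(3n)$ in (i). In (ii) take $\varepsilon=1/(n+1)$ and use $(1+1/n)^{n-1}\le en/(n+1)$. ∎

There are at most $(Mk)^M$ paths in either case. For fixed $M$, trying all of them makes both algorithms deterministic.

The algorithms use no property of $A$ other than total balancedness. They therefore apply also to the closed neighborhood matrices of strongly chordal graphs [10], where (1) and (2) are weighted domination and packing problems with a separate requirement at each node.

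## References

[1] R. P. Anstee, *Hypergraphs with no special cycles*, Combinatorica, 3 (1983), pp. 141–146.

[2] R. P. Anstee and M. Farber, *Characterizations of totally balanced matrices*, J. Algorithms, 5 (1984), pp. 215–230.

[3] N. Bansal and K. Pruhs, *Weighted geometric set multi-cover via quasi-uniform sampling*, Proc. 20th European Symposium on Algorithms, 2012.

[4] T. Bedford and R. M. Cooke, *Vines: a new graphical model for dependent random variables*, Ann. Statist., 30 (2002), pp. 1031–1068.

[5] C. Berge, *Balanced matrices*, Math. Programming, 2 (1972), pp. 19–31.

[6] A. E. Brouwer and A. W. J. Kolen, *A super-balanced hypergraph has a nest point*, Report ZW 146, Mathematisch Centrum, Amsterdam, 1980.

[7] P. J. Cameron and D. G. Fon-Der-Flaass, *Orbits of antichains revisited*, European J. Combin., 16 (1995), pp. 545–554.

[8] T. M. Chan, E. Grant, J. Könemann and M. Sharpe, *Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling*, Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms, 2012.

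[9] A. Ene, S. Har-Peled and B. Raichel, *Geometric packing under non-uniform constraints*, arXiv:1107.2949.

[10] M. Farber, *Characterizations of strongly chordal graphs*, Discrete Math., 43 (1983), pp. 173–189.

[11] D. R. Fulkerson, A. J. Hoffman and R. Oppenheim, *On balanced matrices*, Math. Programming Study, 1 (1974), pp. 120–132.

[12] A. J. Hoffman, A. W. J. Kolen and M. Sakarovitch, *Totally-balanced and greedy matrices*, SIAM J. Alg. Disc. Meth., 6 (1985), pp. 721–730.

[13] J. Lehel, *A characterization of totally balanced hypergraphs*, Discrete Math., 57 (1985), pp. 59–65.

[14] L. Lovász, J. Spencer and K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin., 7 (1986), pp. 151–160.

[15] J. Mestre, *Lagrangian relaxation and partial cover*, Proc. 25th Symposium on Theoretical Aspects of Computer Science, 2008, pp. 539–550.

[16] G. N. Raney, *Functional composition patterns and power series reversion*, Trans. Amer. Math. Soc., 94 (1960), pp. 441–451.

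[17] A. Tamir, *A class of balanced matrices arising from location problems*, SIAM J. Alg. Disc. Meth., 4 (1983), pp. 363–370.

[18] K. Varadarajan, *Weighted geometric set cover via quasi-uniform sampling*, Proc. 42nd ACM Symposium on Theory of Computing, 2010.
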